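\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb{R}}\def\CC{\mathbb{C}}\def\ZZ{\mathbb{Z}}
\def\XX{\mathbb{X}}\def\GG{\mathbb{G}}
\def\T{\mathcal{T}}\def\U{\mathcal{U}}\def\V{\mathcal{V}}\def\D{\mathcal{D}}
\def\M{\mathcal{M}}\def\R{\mathcal{R}}\def\B{\mathcal{B}}
\def\Ld{L_\delta}\def\bs{\mathbf{s}}
\def\dist{\operatorname{dist}}\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}

\title{Limits of recompression and resolution for fluorescence tomography\\
in smooth three-dimensional media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\"olz, Egger, and Schlottbom reduce inverse problems with operator valued data by selecting $K$ sources and $K$ detectors and then compressing the $K^2$ measurements to the optimal rank $N$. We determine how much the second step can be guaranteed to gain in their model problem, fluorescence tomography, in three dimensions and with the fluorophore supported away from the boundary. For accuracy $\delta$ and $L=\log(1/\delta)$, homogeneous media have $K\simeq L^2$ and $N\simeq L^3$. We construct a smooth layered medium with anisotropic diffusion, arbitrarily close to a homogeneous one, for which $N\simeq K^2\simeq L^4$ as $\delta\to0$. In this medium no method improves on the plain tensor product approximation by more than a constant factor. The additional rank improves the resolution in depth from $1/L$ to $1/L^2$. A second anisotropic construction gives, for any fixed $\nu<4/3$, the reconstruction error $O(L^{-\nu s})$ under an $H^s$ bound of integer order $s\ge1$. No analytic medium allows a better order than $L^{-s}$, and no smooth medium a better order than $L^{-4s/3}$. For constant scalar diffusion, an explicit layered absorption attains the rank and depth resolution of the first example up to a factor $\log L$.
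\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns linear inverse problems
\begin{align}\label{eq:ip}
\T(c)=\M^\delta,\qquad \T(c)=\V'\,\D(c)\,\U,
\end{align}
whose data are Hilbert--Schmidt operators. D\"olz, Egger, and Schlottbom \cite{DES} approximate $\T$ in two stages. Truncating $\U$ and $\V$ to rank $K$ gives a tensor product model of rank at most $K^2$. Further compression then leads to a model of quasi-optimal rank $N$. Their online phase is efficient because $N$ is much smaller than $K^2$ in their tests. We ask whether such a gain always occurs in the application they consider.

\subsection{The model problem}

Let $\Omega\subset\RR^3$ be a bounded smooth domain. As in \cite[Remark~3.2]{DES}, the concentration is supported away from the boundary: $c\in L^2(\omega)$ is real, and $\omega$ is a Lipschitz domain with $\overline\omega\subset\Omega$. The excitation field $u_x$ and the adjoint emission field $u_m$ solve
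\begin{align}\label{eq:pde}
-\nabla\cdot(\kappa_i\nabla u_i)+\mu_iu_i=0\ \text{ in }\Omega,\qquad
\mathbf n\cdot\kappa_i\nabla u_i+\rho_iu_i=q_i\ \text{ on }\partial\Omega,\qquad i=x,m,
\end{align}
with fixed constants $\rho_i>0$. The data are
\begin{align}\label{eq:data}
\langle\T(c)q_x,q_m\rangle=\int_\omega c\,u_xu_m\,dx,\qquad q_x,q_m\in H^1(\partial\Omega).
\end{align}
This has the form \eqref{eq:ip}, where $\U,\V:H^1(\partial\Omega)\to H^1(\omega)$ are the restricted solution operators and $\D(c)$ is multiplication by $c$.

A \emph{medium} is a tuple $(\kappa_x,\mu_x,\kappa_m,\mu_m)$ of class $C^\infty(\overline\Omega)$ with $\mu_i>0$ and symmetric positive definite matrices $\kappa_i$. It is \emph{homogeneous} if all four coefficients are scalar constants, which we then denote by $\kappa_i^0,\mu_i^0$. The medium is always assumed to be known.

\subsection{Ranks and reconstruction errors}

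We write $\Ld=\log(1/\delta)$ and
\begin{align*}
K(\delta)=\min\{K:\sigma_{K+1}(\U),\,\sigma_{K+1}(\V)\le\delta\},\qquad
N(\delta)=\min\{N:\sigma_{N+1}(\T)\le\delta\},
\end{align*}
where $\sigma_n$ denotes singular values. Thus $N(\delta)$ is the least rank of any operator within distance $\delta$ of $\T$. The tensor product model with $K=K(\delta)$ has error at most $C\delta$ by \cite[Lemma~2.4]{DES}, so that
\begin{align}\label{eq:NK}
N(C\delta)\le K(\delta)^2 .
\end{align}
For a triple $\bs=(s_1,s_2,s_3)$ of positive integers, we also consider
\begin{align*}
E_\bs(\delta)=\sup\Big\{\|c\|_{L^2}:\ c\in C_0^\infty(\omega),\ \sum\nolimits_i\|\partial_i^{s_i}c\|_{L^2}\le1,\ \|\T(c)\|_{\mathrm{HS}}\le\delta\Big\}.
\end{align*}
Up to a constant factor, this is the best worst-case error of a reconstruction method under the given smoothness bound. The case $\bs=(s,s,s)$ corresponds to the usual space $H^s$.

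\subsection{Bounds obtained by counting}

Counting the significant components of operator valued data is the basis of the instability results of Mandache \cite{Man}, Di Cristo and Rondi \cite{DR}, and Koch, R\"uland, and Salo \cite{KRS}. The decay $\exp(-n^{1/(d-1)}/C)$ for interior restrictions of solutions in dimension $d$, with no regularity of the coefficients, is due to Hauck, Ma, and Peterseim \cite{HMP}. In our setting these arguments give, for \emph{every medium},
\begin{align}\label{eq:all}
K(\delta)\lesssim\Ld^2,\quad N(\delta)\lesssim\Ld^4,\quad
E_{(s,s,s)}(\delta)\gtrsim\Ld^{-4s/3},\quad E_{(2s,2s,s)}(\delta)\gtrsim\Ld^{-2s}.
\end{align}

These bounds ignore that the data depend on four variables and the unknown on only three. For Calder\'on's linearization at constant conductivity, Sarieddine and Jimenez \cite{SJ} prove two-sided bounds for the singular values of the form $\exp(-Cn^{1/d})$, which reflect the dimension of the unknown. Likewise, for \emph{media that are real analytic near $\overline\omega$} one has
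\begin{align}\label{eq:ana}
N(\delta)\lesssim\Ld^3,\qquad
E_{(s,s,s)}(\delta)\gtrsim\Ld^{-s},\qquad E_{(2s,2s,s)}(\delta)\gtrsim\Ld^{-3s/2}.
\end{align}
Short proofs of \eqref{eq:all} and \eqref{eq:ana} are included in Section~\ref{sec:2}; we claim no novelty for them. One might expect \eqref{eq:ana} to describe all smooth media. We know of no published example to the contrary.

\subsection{Main result and outline}

We show that the exponents in \eqref{eq:all} are the correct ones for smooth media.

\begin{theorem}\label{thm:main}
Let $1<\nu<4/3$. Every $C^\infty(\overline\Omega)$-neighborhood of a homogeneous medium contains three media for which the following bounds hold, for all integers $s\ge1$ and all sufficiently small $\delta$. The constants depend on the medium and on $s$, but not on $\delta$.
\begin{itemize}
\item[(a)] In the first medium, $\kappa_x$ is a diagonal matrix, $\kappa_x$ and $\mu_x$ depend only on $x_3$, the emission coefficients are unchanged, and
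\[
N(\delta)\simeq K(\delta)^2\simeq\Ld^4,\qquad E_{(2s,2s,s)}(\delta)\simeq\Ld^{-2s}.
\]
\item[(b)] In the second medium, $\kappa_x$ is matrix valued, the emission coefficients are unchanged, and
\[
E_{(s,s,s)}(\delta)\lesssim\Ld^{-\nu s}.
\]
\item[(c)] In the third medium, $\kappa_i=\kappa_i^0$ and $\mu_i=\mu_i^0+\kappa_i^0\,g(x_3)$ for $i=x,m$ with an explicit function $g$, and
\[
N(\delta)\gtrsim\frac{\Ld^4}{\log\Ld}\gtrsim\frac{K(\delta)^2}{\log\Ld},\qquad
E_{(2s,2s,s)}(\delta)\lesssim\Big(\frac{\log\Ld}{\Ld^2}\Big)^s .
\]
\end{itemize}
\end{theorem}

By (a), the elementary bound \eqref{eq:NK} is attained up to a constant, by one fixed medium and at all small noise levels. No hyperbolic cross, recompression, or other low-rank technique can then lower the order of the rank. This does not contradict \cite[Lemma~2.5]{DES}, which gives algebraic bounds in $\delta$. By (b), the exponent $4s/3$ in \eqref{eq:all} cannot be lowered. Part (c) stays within the scalar model of \cite{DES}. If the constants for the two wavelengths agree, it is a statement about the linearized Calder\'on problem for a Schr\"odinger operator with Robin data.

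\subsubsection{Resolution estimates}

We say that a medium has \emph{resolution} $(\Lambda_1(L),\Lambda_2(L),\Lambda_3(L))$ if there is a constant $C$ such that
\begin{align}\label{eq:res}
\|c\|_{L^2}\le e^{CL}\|\T(c)\|_{\mathrm{HS}}+C\sum\nolimits_i\Lambda_i(L)^{-1}\|\partial_ic\|_{L^2}
\quad\text{for all }c\in C_0^\infty(\omega),\ L\ge C.
\end{align}
Homogeneous media have resolution $(L,L,L)$. The three media of Theorem~\ref{thm:main} have resolution
\[
(L,L,L^2),\qquad(L^\nu,L^\nu,L^\nu),\qquad(L,L,L^2/\log L).
\]
As in structured illumination microscopy \cite{Gus}, a known fine pattern shifts high frequencies of $c$ into the visible band. Here the pattern is part of the medium and cannot be changed between experiments. We use the fourth variable of the data to tell the shifted copies apart. The main difficulty is to do this at all scales with one medium.

\subsubsection{The constructions}

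For (a) and (b), we deform the excitation equation by a function $\psi$. The data then control the integrals of $c$ against polynomials in $e^{\pm ix_1},e^{\pm ix_2},e^{\pm ix_3}$, and $\psi$. We choose $\psi$ by an infinite recursion so that polynomials of low degree oscillate very rapidly. The model for this is the smooth non-pluripolar curve of Diederich and Forn{\ae}ss \cite{DF}; see \cite{CLP} for obstructions under higher regularity. We need localized polynomials at every point, and we build $\psi$ differently, by a graph transform in the sense of \cite{HPS}.

For (c), we use a variant of the potentials of Bargmann \cite{Bar} and of Kay and Moses \cite{KM} with infinitely many complex poles. Each pole carries one frequency band of $c$.

\subsubsection{Outline}

Section~\ref{sec:2} contains the general bounds and reduces Theorem~\ref{thm:main} to \eqref{eq:res}. The deformed media are constructed in Section~\ref{sec:3}, and the layered absorption in Section~\ref{sec:4}.

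\section{Rank, resolution, and reconstruction error}\label{sec:2}

\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $c$ and of the asymptotic parameters, and $a\simeq b$ if the reverse inequality holds as well. Unmarked norms are $L^2$ norms of functions and Hilbert--Schmidt norms of data. Points are written as $x=(x',x_3)$, and the dot product on $\CC^2$ is bilinear. The identity \eqref{eq:data} is extended bilinearly to complex sources. All assertions are invariant under translations and dilations, so we assume that $\overline\Omega$ lies in the interior of the cube $Q=[1,3/2]^3$.

\subsection{Upper bounds for the ranks}

\begin{lemma}\label{lem:upper}
Every medium satisfies $K(\delta)\lesssim\Ld^2$ and $N(\delta)\lesssim\Ld^4$. If the medium is real analytic near $\overline\omega$, then $N(\delta)\lesssim\Ld^3$.
\end{lemma}

The bound for $K$ is that of \cite{HMP}. We give an argument that includes the absorption term.

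\begin{proof}
Let $J\ge1$ be an integer and $h=\dist(\omega,\partial\Omega)/(2J)$. Put $\omega_0=\omega$ and $\omega_j=\{\dist(\cdot,\omega)<jh\}$ for $1\le j\le J$. Fix one of the two equations in \eqref{eq:pde}, and equip its $H^1$ solutions in $\omega_j$ with the norm
$\|u\|_j^2=\int_{\omega_j}\kappa\nabla u\cdot\nabla u+\mu u^2$.
The restriction $\R_j$ from $\omega_{j+1}$ to $\omega_j$ is a compact contraction between these spaces.

Let $\eta_j$ be a cutoff with $|\nabla\eta_j|\le3/h$ that drops from $1$ to $0$ in the layer $j+\frac13\le\dist(\cdot,\omega)/h\le j+\frac23$. In a grid of cubes of diameter $h/4$, let $n_j$ be the number of cubes that meet this layer. They lie in $\omega_{j+1}\setminus\omega_j$, so $\sum_jn_j\le C_0J^3$. If a solution $u$ in $\omega_{j+1}$ has mean zero on these $n_j$ cubes, then testing with $\eta_ju$ and using Poincar\'e's inequality gives
\[
\|u\|_j^2\le\Big|\int u\,\kappa\nabla u\cdot\nabla\eta_j\Big|\le C\big(\|u\|_{j+1}^2-\|u\|_j^2\big).
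\]
Hence $\sigma_n(\R_j)\le\vartheta$ for $n>n_j$, with $\vartheta<1$ independent of $j$ and $J$. Horn's inequality $\prod_{l\le n}\sigma_l(AB)\le\prod_{l\le n}\sigma_l(A)\sigma_l(B)$, see \cite{Horn}, yields
\[
\sigma_n(\R_0\cdots\R_{J-1})^n\le\vartheta^{\,nJ-C_0J^3}.
\]
Thus $\sigma_n(\U),\sigma_n(\V)\lesssim\vartheta^{J/2}$ for $n\ge2C_0J^2$. Together with \eqref{eq:NK}, this proves the first two bounds.

For analytic coefficients, the interior estimates of \cite{MN} show that $\U q$ and $\V q$ extend holomorphically to a fixed complex neighborhood $O$ of $\overline\omega$, where they are bounded by $C\|q\|_{H^1(\partial\Omega)}$. For an orthonormal basis $(q_k)$, the sums $\sum_k|\U q_k|^2$ and $\sum_k|\V q_k|^2$ are therefore bounded on $O$. It follows that
$\T^\star\M=\sum_{k,l}\langle\M q_k,q_l\rangle\,\U q_k\,\V q_l$
is holomorphic on $O$ and bounded there by $C\|\M\|$. Taylor expansion of degree $n$ on the cells of a fixed, sufficiently fine partition of $\omega$ approximates $\T^\star$ with rank $O(n^3)$ and error $O(2^{-n})$.
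\end{proof}

\subsection{Consequences of a resolution estimate}

\begin{lemma}\label{lem:count}
(i) Every medium satisfies $E_\bs(\delta)\gtrsim(N(\delta)+1)^{-\bar s}$, where $1/\bar s=\sum_i1/s_i$.

(ii) Let \eqref{eq:res} hold, where each $\Lambda_i$ is a positive power of $L$ or equals $L^2/\log L$. Then, for small $\delta$,
\[
N(\delta)\gtrsim\prod\nolimits_i\Lambda_i(\Ld),\qquad E_\bs(\delta)\lesssim\sum\nolimits_i\Lambda_i(\Ld)^{-s_i}.
\]
\end{lemma}

\begin{proof}
Divide a fixed cube in $\omega$ into $n_1\times n_2\times n_3$ congruent boxes, and place a rescaled copy of one smooth bump function in each box. The span $\XX_{\mathbf n}$ of these functions has dimension $n_1n_2n_3$, and $\|\partial_i^sc\|\le C_sn_i^s\|c\|$ on $\XX_{\mathbf n}$.

For (i), take $n=N(\delta)+1$ and $n_i=\lceil n^{\bar s/s_i}\rceil$. Then $\dim\XX_{\mathbf n}\ge n$, so some nonzero $c\in\XX_{\mathbf n}$ satisfies $\|\T(c)\|\le\delta\|c\|$. After scaling to $\|c\|=n^{-\bar s}/C$ with $C$ large, it is admissible in the definition of $E_\bs(\delta)$.

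For (ii), take $L=\Ld/(2C)$ in \eqref{eq:res}, so that $e^{CL}=\delta^{-1/2}$ and $\Lambda_i(L)\simeq\Lambda_i(\Ld)$. If $n_i=\lfloor a\Lambda_i(L)\rfloor$ with a small constant $a>0$, the last term of \eqref{eq:res} can be absorbed on $\XX_{\mathbf n}$. There $\|\T(c)\|\ge\frac12\delta^{1/2}\|c\|$, which proves the rank bound. Next, Plancherel's theorem gives
$\Lambda_i^{-1}\|\partial_ic\|\le a\|c\|+C_a\Lambda_i^{-s_i}\|\partial_i^{s_i}c\|$
for any $a>0$. Inserting this in \eqref{eq:res} yields $E_\bs(\delta)\lesssim\delta^{1/2}+\sum_i\Lambda_i^{-s_i}$.
\end{proof}

Lemma~\ref{lem:upper} and Lemma~\ref{lem:count}(i) prove \eqref{eq:all} and \eqref{eq:ana}. By \eqref{eq:NK}, \eqref{eq:all}, and Lemma~\ref{lem:count}(ii), Theorem~\ref{thm:main} will follow from the three resolution estimates in Lemmas~\ref{lem:a}, \ref{lem:b}, and \ref{lem:c}.

\subsection{Products of exponential solutions}

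The next lemma is a variant of Calder\'on's argument \cite{Cal}. In three dimensions, the two vertical exponents can be chosen independently of each other and of the horizontal frequency. These are the four variables of the data.

\begin{lemma}\label{lem:prod}
Let $L\ge1$. For $i=x,m$, let $\tau_i\in\CC$ with $|\tau_i|\le2L$, and let $a_i$ be a function with $\|a_i\|_{C^2(\overline\Omega)}\le e^{C_0L}$. Assume that $e^{\zeta\cdot x'}a_i$ solves the differential equation in \eqref{eq:pde} for all $\zeta\in\CC^2$ with $\zeta\cdot\zeta=b_i:=\mu_i^0/\kappa_i^0-\tau_i^2$. Then
\[
\Big|\int_\omega c\,e^{i\xi'\cdot x'}a_xa_m\,dx\Big|\le e^{CL}\|\T(c)\|\qquad\text{for all }\xi'\in\RR^2,\ |\xi'|\le L,
\]
where $C$ depends only on $C_0$ and the fixed data of the problem.
\end{lemma}

\begin{proof}
For $\varphi\in[0,2\pi]$, put $\gamma=i\xi'+3Le^{i\varphi}(1,0)$ and $\gamma^\perp=(-\gamma_2,\gamma_1)$. Then $|\gamma\cdot\gamma|\ge2L^2$. Define
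\[
\alpha=\frac12+\frac{b_x-b_m}{2\,\gamma\cdot\gamma},\qquad
\beta^2=\frac{b_x}{\gamma\cdot\gamma}-\alpha^2,\qquad
\zeta_x=\alpha\gamma+\beta\gamma^\perp,\qquad\zeta_m=\gamma-\zeta_x .
\]
Then $\zeta_i\cdot\zeta_i=b_i$ and $|\zeta_i|\lesssim L$. The Robin data of the solutions $e^{\zeta_i\cdot x'}a_i$ have norm at most $e^{CL}$ in $H^1(\partial\Omega)$. Hence \eqref{eq:data} bounds $|\int c\,e^{\gamma\cdot x'}a_xa_m\,dx|$ by $e^{CL}\|\T(c)\|$. The mean of $e^{\gamma\cdot x'}$ over $\varphi$ is $e^{i\xi'\cdot x'}$, and the claim follows.
\end{proof}

\section{Deformed media}\label{sec:3}

Let $\psi\in C^\infty(\RR^3)$ be real. For small $\varepsilon>0$, put $\phi(x)=(x',x_3+\varepsilon\psi(x))$ and
\begin{align}\label{eq:def}
\kappa_x=\kappa_x^0\det(D\phi)\,D\phi^{-1}D\phi^{-\top},\qquad
\mu_x=\mu_x^0\det(D\phi),\qquad\kappa_m=\kappa_m^0,\qquad\mu_m=\mu_m^0 .
\end{align}
This medium tends to the homogeneous one in $C^\infty(\overline\Omega)$ as $\varepsilon\to0$. By a change of variables, $h\circ\phi$ solves the excitation equation whenever $-\kappa_x^0\Delta h+\mu_x^0h=0$. The functions $\psi$ constructed below do not depend on $\varepsilon$, which is an arbitrary fixed small number.

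\subsection{Test functions controlled by the data}

We define the \emph{cost} $\ell(f)$ of a function $f$ as the infimum of all $L\ge0$ for which there is a representation
\[
f=\sum_{k\in\ZZ^3,\ l\ge0,\ |k|+l\le L}a_{k,l}\,e^{ik\cdot x}\psi^l,\qquad\sum|a_{k,l}|\le e^L .
\]
The definition implies
\begin{align}\label{eq:cost}
\ell(\bar f)=\ell(f),\qquad\ell(fg)\le\ell(f)+\ell(g),\qquad
\ell\Big(\sum a_jf_j\Big)\le\max_j\ell(f_j)+\log^+\sum|a_j| .
\end{align}

\begin{lemma}\label{lem:kernel}
Assume that for all large $L$ and all $\bar x\in\omega$ there is a function $k_{\bar x}$ such that, uniformly in $L$ and $\bar x$,
\begin{align}\label{eq:kernel}
\ell(k_{\bar x})\lesssim L,\qquad\int_Qk_{\bar x}\,dx\gtrsim1,\qquad
0\le k_{\bar x}(x)\lesssim\prod_{i=1}^3\frac{\Lambda_i}{(1+\Lambda_i|x_i-\bar x_i|)^4}\quad\text{on }Q .
\end{align}
Then the medium \eqref{eq:def} has resolution $(\Lambda_1,\Lambda_2,\Lambda_3)$.
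\end{lemma}

\begin{proof}
Let $|k|+l\le L$ and $|\tau|=L$. We apply Lemma~\ref{lem:prod} with $a_x=e^{\tau(x_3+\varepsilon\psi)}$ and $a_m=e^{(ik_3-\tau)x_3}$ and obtain
$|\int c\,e^{ik\cdot x}e^{\tau\varepsilon\psi}dx|\le e^{CL}\|\T(c)\|$.
Cauchy's estimate in $\tau$ gives
\[
\Big|\int c\,e^{ik\cdot x}\psi^l\,dx\Big|\le l!\,(\varepsilon L)^{-l}e^{CL}\|\T(c)\|\le e^{C'L}\|\T(c)\| .
\]
Applying this with a fixed multiple of $L$, we find $|\int c\,k_{\bar x}\,dx|\le e^{CL}\|\T(c)\|$. Denote the product in \eqref{eq:kernel} by $w(x-\bar x)$. Integrating $c(\bar x)=c(x)-(c(x)-c(\bar x))$ against $k_{\bar x}$ over $Q$ gives
\[
|c(\bar x)|\lesssim e^{CL}\|\T(c)\|+\int_{\RR^3}w(h)\,|c(\bar x+h)-c(\bar x)|\,dh .
\]
We take the $L^2(\omega)$ norm in $\bar x$. Since $\|c(\cdot+h)-c\|\le\sum_i|h_i|\|\partial_ic\|$ and $\int w(h)|h_i|\,dh\lesssim\Lambda_i^{-1}$, we arrive at \eqref{eq:res}.
\end{proof}

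\begin{remark}\label{rem:hom}
The Jackson kernel $H_n(t)=n^{-3}(\sin(nt/2)/\sin(t/2))^4$ and its translates have cost $O(n)$. Moreover, $H_n(t)\lesssim n(1+n|t|)^{-4}$ for $|t|\le1$, and $H_n(t)\gtrsim n$ for $|t|\le1/n$. Taking $\psi=0$ and a product of three such kernels shows that homogeneous media have resolution $(L,L,L)$, and hence $N(\delta)\simeq\Ld^3$.

They also have $K(\delta)\simeq\Ld^2$. Indeed, the Fourier modes of frequency at most $L$ on a small horizontal square in $\omega$ are orthogonal, and they are traces of exponential solutions whose sources have norm at most $e^{CL}$. By the trace theorem, $\U$ has $\gtrsim L^2$ singular values above $e^{-C'L}$.
\end{remark}

\subsection{A backward iteration}

Both choices of $\psi$ come from a recursion in which each function is determined by its successor. Let $B$ be a compact interval or a product of closed annuli.

\begin{lemma}\label{lem:back}
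Let $\GG\subset C^\infty(B)$ be closed, let $f\in\GG$, and let $\Phi_j:\GG\to\GG$, $j\ge1$, be continuous. Assume that there are numbers $\epsilon_j\to0$ such that, for all $r\ge1$ and $R>0$,
\begin{align}\label{eq:back}
\|\Phi_j(G)-f\|_{C^r}\le C(r,R)\,\epsilon_j\qquad\text{whenever }G\in\GG,\ \|G-f\|_{C^r}\le R .
\end{align}
Then there are $G_j\in\GG$ with $G_j=\Phi_j(G_{j+1})$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Put $G_j^J=\Phi_j\circ\dots\circ\Phi_J(f)$ for $J\ge j$, and fix $r$. By \eqref{eq:back}, there is $j_r$ such that $\Phi_j$ preserves the condition $\|G-f\|_{C^r}\le1$ for all $j\ge j_r$. Each of the remaining finitely many maps preserves boundedness in $C^r$. For fixed $j$, the sequence $(G_j^J)_J$ is therefore bounded in every $C^r$. The Arzel\`a--Ascoli theorem and a diagonal argument give a subsequence along which $G_j^J\to G_j$ in $C^\infty$ for all $j$. Now pass to the limit in $G_j^J=\Phi_j(G_{j+1}^J)$.
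\end{proof}

\subsection{A layered medium of full rank}

The map $z\mapsto z^2-2$ doubles both the frequency and the degree of $z=2\cos t$. We perturb this recursion so that the frequency still doubles at every step, while the cost doubles only at every second step.

\begin{lemma}\label{lem:a}
There is a smooth function $\psi=\psi(x_3)$ for which \eqref{eq:def} has resolution $(L,L,L^2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.}
Let $B=[-2,2]$ and $\epsilon_j=2^{-j-3}$. Let $\GG$ consist of the smooth functions $G$ on $B$ with $G(\pm2)=\pm2$ and $\frac12\le G'\le2$. For $G\in\GG$, the map
\[
y\mapsto y+\epsilon_j\big(2-G(y^2-2)\big)
\]
fixes $\pm2$, and its derivative differs from $1$ by at most $8\epsilon_j=2^{-j}$. Its inverse $\Phi_j(G)$ therefore lies in $\GG$. The chain rule and the inverse function theorem show that $\Phi_j$ is continuous and satisfies \eqref{eq:back} with $f=\mathrm{id}$. Lemma~\ref{lem:back} provides $G_j=\Phi_j(G_{j+1})$, and
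\begin{align}\label{eq:dist}
A_j^{-1}\le G_j'\le A_j,\qquad A_j=(1-2^{-j})^{-1},\qquad\prod\nolimits_jA_j<\infty .
\end{align}
We define
\[
z_0(t)=2\cos t,\qquad z_j=G_j(z_{j-1}^2-2),\qquad\psi(x)=z_1(x_3).
\]

\emph{Step 2: Cost.}
The relation $G_j=\Phi_j(G_{j+1})$ gives $z_j+\epsilon_j(2-z_{j+1})=z_{j-1}^2-2$, that is,
\[
z_{j+1}=2+\epsilon_j^{-1}\big(z_j+2-z_{j-1}^2\big),\qquad j\ge1 .
\]
Regard $z_j$ as a function of $x_3$. Then $z_0$ and $z_1$ have finite cost, and \eqref{eq:cost} shows that
$\ell(z_{j+1})\le\max\{\ell(z_j),2\ell(z_{j-1})\}+Cj$.
The numbers $m_j=\max\{\ell(z_{j-1}),\ell(z_j)\}$ thus satisfy $m_{j+2}\le2m_j+Cj$. Consequently $\ell(z_j)\lesssim2^{j/2}$.

\emph{Step 3: Oscillation.}
Define $\Gamma_j:[0,\pi]\to[0,\pi]$ by $2\cos\Gamma_j(\theta)=G_j(2\cos\theta)$. Since $G_j$ fixes $\pm2$, the quotients $(2\pm G_j(y))/(2\pm y)$ lie in $[A_j^{-1},A_j]$. So does their geometric mean, which for $y=2\cos\theta$ equals $\sin\Gamma_j(\theta)/\sin\theta$. Hence $A_j^{-2}\le\Gamma_j'\le A_j^2$ on $(0,\pi)$.

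Extend $\Gamma_j$ to an odd function with $\Gamma_j(\theta+2\pi)=\Gamma_j(\theta)+2\pi$, and put $\theta_0(t)=t$ and $\theta_j=\Gamma_j(2\theta_{j-1})$. These functions are Lipschitz continuous, and by \eqref{eq:dist},
\begin{align}\label{eq:phase}
z_j=2\cos\theta_j,\qquad\theta_j'\simeq2^j\quad\text{almost everywhere, uniformly in }j .
\end{align}

\emph{Step 4: The kernel.}
Choose $J$ with $2^J\simeq L^2$, and put
\[
P(t,\bar t)=\prod_{j=0}^{J-1}\big(z_j(t)+z_j(\bar t)\big).
\]
By the mean value theorem, $z_{j+1}(t)-z_{j+1}(\bar t)$ equals $(z_j(t)-z_j(\bar t))(z_j(t)+z_j(\bar t))$ times a value of $G_{j+1}'$. Iterating this identity and using \eqref{eq:dist}, we obtain for $t\ne\bar t$ in $[1,3/2]$
\[
|P(t,\bar t)|\simeq\frac{|z_J(t)-z_J(\bar t)|}{|z_0(t)-z_0(\bar t)|}
\simeq\frac{|\cos\theta_J(t)-\cos\theta_J(\bar t)|}{|t-\bar t|}.
\]
With \eqref{eq:phase}, this gives $|P|\lesssim2^J(1+2^J|t-\bar t|)^{-1}$.

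Now let $\bar t=\bar x_3$ with $\bar x\in\omega$. The interval to the right of $\bar t$ on which $\theta_J$ increases by $2\pi$ has length $\simeq2^{-J}$, and it lies in $[1,3/2]$ for large $J$. Substituting $\theta=\theta_J(t)$ on this interval gives
\[
\int_1^{3/2}P(t,\bar t)^4\,dt\gtrsim2^{3J}\int_0^{2\pi}|\cos\theta-\cos\theta_J(\bar t)|^4\,d\theta\gtrsim2^{3J}.
\]
By Step~2, $P(x_3,\bar x_3)$ has cost $O(2^{J/2})=O(L)$. With $n=\lceil L\rceil$, the function
\[
k_{\bar x}(x)=H_n(x_1-\bar x_1)\,H_n(x_2-\bar x_2)\,2^{-3J}P(x_3,\bar x_3)^4
\]
therefore satisfies \eqref{eq:kernel} with $\Lambda=(L,L,L^2)$, and Lemma~\ref{lem:kernel} applies.
\end{proof}

\subsection{Resolution in all directions}

Step~3 above uses that the perturbation preserves the endpoints $\pm2$ exactly. To couple the three coordinates, we work instead with complex functions near the unit circle and push them back towards it by a Newton step. This costs a constant factor per step, which becomes insignificant when each step multiplies the frequency by a large number.

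\begin{lemma}\label{lem:b}
For every $\nu<4/3$ there is a smooth $\psi$ for which \eqref{eq:def} has resolution $(L^\nu,L^\nu,L^\nu)$.
\end{lemma}

\begin{proof}
Fix an integer $p\ge2$ with $\nu_p:=4\log p/(3\log(2p))\ge\nu$, and put $\beta=p^4$. All constants may depend on $p$.

\emph{Step 1: Construction.}
Let $T_p$ and $U_{p-1}$ be the Chebyshev polynomials of the first and second kind. For $z\in\CC$ and $y\in\RR$, put
\[
f(z)=\Re z^{p^3},\qquad W=T_p(y)+i\,U_{p-1}(y)\Im z^{p^3},\qquad F(z,y)=\tfrac12W\big(3-|W|^2\big).
\]
If $z=e^{i\theta}$ and $y=f(z)$, then $W=e^{i\beta\theta}$. For $(r,v)$ near $(1,0)$ we can therefore write
\begin{align}\label{eq:polar}
F\big(re^{i\theta},f(re^{i\theta})+v\big)=R\,e^{i(\beta\theta+S)}.
\end{align}
Here $R=\frac12|W|(3-|W|^2)$ and $S$ are smooth real functions of $(r,\theta,v)$, periodic in $\theta$. On the set $\{r=1,\ v=0\}$ they satisfy $S=0$, $R=1$, and $\nabla R=0$. We may thus fix $0<\eta\le1/10$ such that \eqref{eq:polar} lies in the annulus $\mathbb A=\{||z|-1|\le\eta\}$ whenever $|r-1|\le\eta$ and $|v|\le\eta$.

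Let $B=\mathbb A^3$, and regard $f$ as a function of the first component. Let $\GG$ be the set of smooth real $G$ with $\|G-f\|_{C^1(B)}\le1$. Put $\epsilon_j=\epsilon_*2^{-j}$ with a small $\epsilon_*>0$. For $G\in\GG$ and $(w_1,w_2,w_3)\in B$, the right-hand side of
\[
v=\epsilon_j\,G\big(w_2,w_3,F(w_1,f(w_1)+v)\big)
\]
maps $[-\eta,\eta]$ into its interior and has Lipschitz constant at most $1/2$. We set $\Phi_j(G)=f+v$, where $v$ is the fixed point. Implicit differentiation shows that $\Phi_j$ is continuous and satisfies \eqref{eq:back}, with constants independent of $\epsilon_*$. In particular, $\Phi_j(\GG)\subset\GG$ for small $\epsilon_*$. Lemma~\ref{lem:back} gives $G_j=\Phi_j(G_{j+1})$ with $\|G_j-f\|_{C^1}\le C\epsilon_j$.

Define smooth functions on $\RR^3$ by $z_j=e^{ix_j}$ for $j=1,2,3$ and
\[
y_j=G_j(z_j,z_{j+1},z_{j+2}),\qquad z_{j+3}=F(z_j,y_j),\qquad\psi=y_1 .
\]
All $z_j$ take values in $\mathbb A$, and $v_j:=y_j-f(z_j)=\epsilon_jy_{j+1}$.

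\emph{Step 2: Oscillation.}
In this step the constants are independent of $\epsilon_*$. Write $z_j=r_je^{i\theta_j}$, where $\theta_j=x_j$ for $j\le3$ and the later phases are given by \eqref{eq:polar}. We have $|v_j|\le C\epsilon_j$ and $|r_{j+3}-1|\le C(|r_j-1|^2+v_j^2)$. For small $\epsilon_*$, induction gives $|r_j-1|\le\epsilon_j$.

Let $d_j=\|\nabla r_j\|_\infty+\|\nabla\theta_j\|_\infty$. Differentiating $v_j=(G_j-f)(z_j,z_{j+1},z_{j+2})$ and \eqref{eq:polar}, we find
\begin{align*}
\|\nabla v_j\|_\infty&\le C\epsilon_j(d_j+d_{j+1}+d_{j+2}),\\
\|\nabla r_{j+3}\|_\infty&\le C\epsilon_j(d_j+\|\nabla v_j\|_\infty),\\
\|\nabla\theta_{j+3}-\beta\nabla\theta_j\|_\infty&\le C(\epsilon_jd_j+\|\nabla r_j\|_\infty+\|\nabla v_j\|_\infty).
\end{align*}
For $j=3n+l$ with $l\in\{1,2,3\}$, put $\beta_j=\beta^n$. Suppose that $d_k\le2\beta_k$ for all $k\le j+2$, which is true for $j=1$. Then the three left-hand sides with index $k\le j$ are at most $C\epsilon_k\beta_k$. Dividing the third by $\beta_{k+3}$ and summing over $k\equiv j \pmod 3$ gives
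\[
\|\beta_{j+3}^{-1}\nabla\theta_{j+3}-\nabla x_l\|_\infty\le C\epsilon_* .
\]
Hence $d_{j+3}\le(1+C\epsilon_*)\beta_{j+3}$, and the induction closes for small $\epsilon_*$.

We now fix $\epsilon_*$ so small that $\Theta_n=(\theta_{3n+1},\theta_{3n+2},\theta_{3n+3})$ satisfies $|\beta^{-n}D\Theta_n-I|\le1/2$ in the spectral norm. Then $|\Theta_n(x)-\Theta_n(\bar x)|$ lies between $\frac12\beta^n|x-\bar x|$ and $\frac32\beta^n|x-\bar x|$. It follows that
\[
\Delta_n(x,\bar x)=\frac1{32}\sum_{l=1}^3|z_{3n+l}(x)-z_{3n+l}(\bar x)|^2\in[0,\tfrac12]
\]
satisfies, with some $a>0$ independent of $n$,
\begin{align}\label{eq:sep}
\Delta_n\lesssim\beta^{2n}|x-\bar x|^2,\qquad\text{and}\qquad
\Delta_n\ge a\quad\text{if }\beta^{-n-1}\le|x-\bar x|\le\beta^{-n}.
\end{align}

\emph{Step 3: Cost.}
From $y_{j+1}=(y_j-f(z_j))/\epsilon_j$, the definition of $F$, and \eqref{eq:cost}, we get
\[
\ell(y_{j+1})\le\max\{\ell(y_j),p^3\ell(z_j)\}+Cj,\qquad
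\ell(z_{j+3})\le3\big(p\,\ell(y_j)+p^3\ell(z_j)\big)+C .
\]
For large $A$, induction gives $\ell(z_j)\le A(2p)^j$ and $\ell(y_j)\le Ap^2(2p)^j$. Indeed, the right-hand sides are then at most $\frac12Ap^2(2p)^{j+1}+Cj$ and $\frac34A(2p)^{j+3}+C$. In particular, $\ell(\Delta_n(\cdot,\bar x))\lesssim(2p)^{3n}$.

\emph{Step 4: The kernel.}
Choose $J$ with $(2p)^{3J}\simeq L$, so that $\beta^J\simeq L^{\nu_p}$. Fix an integer $M$ with $(1-a)^M\le\beta^{-12}$, and put
\[
k_{\bar x}(x)=\beta^{3J}\prod_{n=0}^{J-1}\big(1-\Delta_n(x,\bar x)\big)^{M(J-n)} .
\]
Its cost is $\lesssim J+\sum_n(J-n)(2p)^{3n}\lesssim L$. For $|x-\bar x|\le\beta^{-J}$, the first bound in \eqref{eq:sep} shows that $\sum_n(J-n)\Delta_n\lesssim1$, so $k_{\bar x}\simeq\beta^{3J}$ there.

Every other $x\in Q$ satisfies $\beta^{-n-1}\le|x-\bar x|\le\beta^{-n}$ for some $0\le n<J$, because $\operatorname{diam}Q<1$. The factor with this index is at most $\beta^{-12(J-n)}\le(\beta^J|x-\bar x|)^{-12}$, and the other factors are at most $1$. Thus \eqref{eq:kernel} holds with $\Lambda_i=L^{\nu_p}$, and Lemma~\ref{lem:kernel} applies.
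\end{proof}

\section{Layered absorption}\label{sec:4}

We now keep the diffusion coefficients constant and scalar. Throughout, $t=x_3\in[1,3/2]$, and primes on functions denote derivatives in $t$.

\subsection{The absorption profile}

For $k\in\ZZ$ and a small $\varepsilon>0$, let
\[
\alpha_k=k|k|\log(2+|k|),\qquad\lambda_k=1+i\alpha_k,\qquad\epsilon_k=\varepsilon\,(2+|k|)^{-50|k|}.
\]
Let $\B(t)$ be the operator on $\ell^\infty(\ZZ)$ with entries $\B_{kl}=\epsilon_le^{2\lambda_lt}/(\lambda_k+\lambda_l)$. Since $|\lambda_k+\lambda_l|\ge2$, it depends smoothly on $t$, and $\B$ and each of its derivatives have norm $O(\varepsilon)$. Hence the sequence $(\chi_k)_k=(I-\B)^{-1}\mathbf1$ is a smooth $\ell^\infty$-valued function, and each of its derivatives is bounded uniformly for small $\varepsilon$. We define
\begin{align}\label{eq:g}
r_k=\epsilon_ke^{2\lambda_kt}\chi_k,\qquad g=2\sum_kr_k',\qquad
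\chi(\tau,t)=1+\sum_k\frac{r_k(t)}{\tau+\lambda_k}\quad(\Re\tau\ge-\tfrac12).
\end{align}
By construction, $\chi(\lambda_k,t)=\chi_k(t)$.

\begin{lemma}\label{lem:barg}
The function $g$ is real and smooth, and $g\to0$ in $C^\infty$ as $\varepsilon\to0$. The functions $\chi(\tau,\cdot)$ are bounded in $C^2$ uniformly for $\Re\tau\ge-1/2$, and
\begin{align}\label{eq:ode}
(e^{\tau t}\chi)''=(\tau^2+g)\,e^{\tau t}\chi .
\end{align}
Moreover, $|\chi(\tau,t)-1|\le C\varepsilon/|\tau|$ for $\Re\tau=1$, with $C$ independent of $\varepsilon$.
\end{lemma}

\begin{proof}
Since $\lambda_{-k}=\overline{\lambda_k}$, uniqueness gives $r_{-k}=\overline{r_k}$, so $g$ is real. The bounds on $g$ and $\chi$ follow from $|r_k^{(j)}|\le C_j\epsilon_k|\lambda_k|^j$. For the last assertion, use in addition that $|\tau|\le(1+|\lambda_k|)|\tau+\lambda_k|$.

Equation \eqref{eq:ode} says that $\varrho(\tau)=\chi''+2\tau\chi'-g\chi$ vanishes. By \eqref{eq:g},
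\[
\varrho(\tau)=\sum_k\frac{r_k''-2\lambda_kr_k'-gr_k}{\tau+\lambda_k}
=\sum_k\frac{\epsilon_ke^{2\lambda_kt}\varrho(\lambda_k)}{\tau+\lambda_k}.
\]
The bounded sequence $(\varrho(\lambda_k))_k$ is thus a fixed point of the strict contraction $\B$. It is therefore zero, and so is $\varrho$.
\end{proof}

From now on the medium is
\begin{align}\label{eq:abs}
\kappa_i=\kappa_i^0,\qquad\mu_i=\mu_i^0+\kappa_i^0\,g(x_3),\qquad i=x,m .
\end{align}
By \eqref{eq:ode}, Lemma~\ref{lem:prod} applies with $a_i=e^{\tau_ix_3}\chi(\tau_i,x_3)$ whenever $\Re\tau_i\ge-1/2$ and $|\tau_i|\le2L$.

\subsection{Separation of the poles}

For $\xi'\in\RR^2$ and $\eta\in\RR$, we put
\[
F_k(\xi',\eta)=\int_\omega c\,e^{i\xi'\cdot x'+i\eta t}\,e^{2\lambda_kt}\,\chi(\lambda_k,t)\,\chi(\lambda_k+i\eta,t)\,dx .
\]
Then $|F_k|\lesssim\|c\|$. The number $F_k$ is close to a Fourier coefficient of $e^{2t}c$ at the vertical frequency $\eta+2\alpha_k$. The next lemma recovers it from solutions whose exponents are only of size $L$.

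\begin{lemma}\label{lem:poles}
Let $n$ be a large integer and $L=6n\log n$. Then
\[
|F_k(\xi',\eta)|\le e^{CL}\|\T(c)\|+n^{-n}\|c\|\qquad\text{for }|k|\le n,\ |\xi'|\le L,\ |\eta|\le L .
\]
\end{lemma}

\begin{proof}
For $y\in\CC$ with $|y|\le1/2$, put $\tau_x=i\eta/2+y$, $\tau_m=i\eta/2-y$, and $w_l=\lambda_l+i\eta/2$. The identity
\[
\frac1{(w_l+y)(w_j-y)}=\frac1{w_l+w_j}\Big(\frac1{w_l+y}+\frac1{w_j-y}\Big)
\]
together with $w_l+w_j=(\lambda_l+i\eta)+\lambda_j$ gives
\[
\chi(\tau_x,t)\,\chi(\tau_m,t)=1+\sum_lr_l(t)\,\chi(\lambda_l+i\eta,t)\,\frac{2w_l}{w_l^2-y^2}.
\]
By Lemma~\ref{lem:prod}, the holomorphic function
\[
y\mapsto\int_\omega c\,e^{i\xi'\cdot x'+i\eta t}\,dx+\sum_l\epsilon_lF_l\,\frac{2w_l}{w_l^2-y^2}
\]
is bounded by $e^{CL}\|\T(c)\|$ for $|y|\le1/2$. Cauchy's estimate for the coefficient of $y^{2j+2}$ yields
\begin{align}\label{eq:mom}
\Big|\sum_l\epsilon_lF_l\,w_l^{-3}\,(w_l^{-2})^j\Big|\le4^{j+1}e^{CL}\|\T(c)\|,\qquad j\ge0 .
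\end{align}

All nodes $w_l^{-2}$ lie in the closed unit disk. For distinct $l,j\in[-2n,2n]$, we have $|w_l-w_j|\ge1$, $|w_l+w_j|\ge2$, and $|w_l|\le n^3$. Hence $|w_l^{-2}-w_j^{-2}|\ge2n^{-12}$. Let $P$ be the Lagrange polynomial of degree $4n$ that equals $1$ at $w_k^{-2}$ and vanishes at the other nodes with $|l|\le2n$. The moduli of its coefficients sum to at most $n^{48n}$, and this number also bounds $|P|$ at all nodes. Combining the inequalities \eqref{eq:mom} with the coefficients of $P$, we obtain
\[
n^{-3}\epsilon_k|F_k|\le n^{48n}\Big(4^{4n+1}e^{CL}\|\T(c)\|+C\|c\|\sum_{|l|>2n}\epsilon_l\Big).
\]
Here $\epsilon_k\ge\varepsilon(2+n)^{-50n}$ and $\sum_{|l|>2n}\epsilon_l\le\varepsilon(2+n)^{-100n}$. The resulting factor in front of $\|\T(c)\|$ is $e^{O(L)}$, and the factor in front of $\|c\|$ is at most $Cn^{3-2n}\le n^{-n}$.
\end{proof}

\subsection{Assembling the frequency bands}

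\begin{lemma}\label{lem:c}
For all sufficiently small $\varepsilon>0$, the medium \eqref{eq:abs} has resolution $(L,L,L^2/\log L)$.
\end{lemma}

\begin{proof}
It suffices to treat $L=6n\log n$ with large $n$, since consecutive such values are comparable. Let $f=e^{2x_3}c$ and $\hat f(\xi)=\int fe^{i\xi\cdot x}dx$. For $0\le k<n$, the interval $I_k=[0,2(\alpha_{k+1}-\alpha_k)]$ is contained in $[0,L]$. The translates $2\alpha_k+I_k$ tile $[0,2\alpha_n]$.

For $\eta\in I_k$ we have $|\lambda_k+i\eta|\ge|\lambda_k|$. Lemma~\ref{lem:barg} therefore gives
$|\chi(\lambda_k,t)\chi(\lambda_k+i\eta,t)-1|\le C\varepsilon/|\lambda_k|$.
By Plancherel's theorem in $x'$ and the Cauchy--Schwarz inequality in $t$,
\[
\sum_{k=0}^{n-1}\int_{I_k}\int_{\RR^2}\big|F_k(\xi',\eta)-\hat f(\xi',\eta+2\alpha_k)\big|^2\,d\xi'\,d\eta
\le C\varepsilon^2\|f\|^2\sum_{k\ge0}\frac{|I_k|}{|\lambda_k|^2}\le C_1^2\varepsilon^2\|f\|^2,
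\]
with $C_1$ independent of $\varepsilon$ and $n$.

Let $Z=\{|\xi'|\le L,\ |\xi_3|\le2\alpha_n\}$. Since $f$ is real, $|\hat f|$ is even. The last estimate and Lemma~\ref{lem:poles} thus imply
\[
\|\hat f\|_{L^2(Z)}\le2C_1\varepsilon\|f\|+|Z|^{1/2}\big(e^{CL}\|\T(c)\|+n^{-n}\|c\|\big).
\]
Outside $Z$ we have
\[
\|\hat f\|_{L^2(\RR^3\setminus Z)}\lesssim L^{-1}\big(\|\partial_1c\|+\|\partial_2c\|\big)+\alpha_n^{-1}\big(\|\partial_3c\|+\|c\|\big).
\]
We add these bounds and recall that $\|\hat f\|=(2\pi)^{3/2}\|f\|\simeq\|c\|$. The volume $|Z|$ grows polynomially in $n$. For small $\varepsilon$ and large $n$, all terms containing $\|f\|$ or $\|c\|$ can therefore be absorbed on the left. Since $\alpha_n\simeq L^2/\log L$, this proves \eqref{eq:res}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Summary}\label{sec:5}

In three-dimensional fluorescence tomography with interior support, compression of the tensor product model lowers the rank from $K^2$ to the order $K^{3/2}$ in homogeneous media. An arbitrarily weak smooth anisotropic layering removes this gain up to a constant factor. A layered absorption alone removes it up to a factor $\log\log(1/\delta)$. In both cases the additional singular values correspond to finer resolution in depth.

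The results are asymptotic and concern the linear problem in an exactly known medium. The constants deteriorate as the perturbation becomes weaker, and we make no claim about practical noise levels. We have not determined whether $N\simeq K^2$ can hold with scalar diffusion, whether Theorem~\ref{thm:main}(b) has a scalar counterpart, or whether the endpoint $\nu=4/3$ is attained.

\end{document}
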